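# Matchings and the Limits of Skew Corrections for Euler Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A skew correction can leave the marginals of a generative flow unchanged while altering its Euler step. Obzherin and Khrulkov found the best such correction when all directions grow at the same rate. We determine how far that result extends. If the growth matrix commutes with the target covariance, the least covariance error under any rank budget is given exactly by a maximum-weight matching. The odd-dimensional obstruction to rotations turns out to be Edmonds' family of odd-set inequalities. The formula applies to skew-score corrections of diffusion models for every data distribution with finite variance, and it yields an explicit Wasserstein lower bound. Without commutativity, computing the least error is NP-hard, although exact reachability can be decided in polynomial time. For Gaussian diffusions, the best error over a whole $N$-step trajectory is zero, of order $N^{-2}$ or of order $N^{-1}$, according to explicit spectral conditions.

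## 1 Why Unequal Growth Rates Matter

A flow sampler integrates $\dot X_t=v_t(X_t)$ along a prescribed path of laws $\rho_t$. Many fields produce that path, and Euler's method treats them differently. Rotation in a plane, for instance, lengthens the Euler step and can replace expansion that the step would otherwise miss.

Obzherin and Khrulkov (2026a) optimize this effect under isotropic growth: sort the target radii, pair neighbours, and rotate each pair. Diffusion paths are rarely isotropic. For unequal growth rates, their paper gives feasibility equations and a stationarity condition for a nonconvex covariance objective. It does not determine the minimum.

**A simple example: the wrong neighbours.** Take four directions with growth rates $(0,\varepsilon,2\varepsilon,3\varepsilon)$. Suppose that an uncorrected step of length $h$ misses their variances by $h^2(1,3,1,3)$. For small $h$, the target radii increase with the index. Rotating the neighbouring pairs $\{1,2\},\{3,4\}$ leaves a squared covariance error of about $4h^4$. Rotating $\{1,3\},\{2,4\}$ leaves less than $32\varepsilon^2h^4$.

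Sorting is therefore the wrong rule. Nor is it evident that pairs suffice, since a skew matrix can couple every direction to every other.

**What is held fixed.** We keep the marginal path, Euler's method and the grid. Only a skew matrix varies, with rank at most $2r$ and unrestricted norm.

**Contributions.** Three questions are settled below.

1. **Unavoidable error.** In the commuting case, a matching of eigendirections is globally optimal. This gives the sharp covariance error of skew-score corrections for arbitrary data.
2. **The boundary of the formula.** For noncommuting data, no efficiently computable formula exists unless $\mathrm P=\mathrm{NP}$.
3. **Several steps.** We find the best possible order along a Gaussian diffusion, even when the corrections are retuned for every grid.

## 2 What One Step Must Match

Let $\rho_t=\mathcal L(\Sigma_t^{1/2}Z)$, where $Z$ is spherical with covariance $I$. Whiten the source of a step. The linear fields tangent to the path are then $(S+K)x$, where $S$ is a fixed symmetric growth matrix and $K$ is any skew matrix. Write the whitened target covariance as
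$$\Sigma_\star=(I+hS)^2+h^2B,$$
so that $h^2B$ is what the uncorrected step misses. The Euler covariance $\Gamma(K)=(I+hS+hK)(I+hS-hK)$ satisfies
$$\Gamma(K)-\Sigma_\star=h^2\mathcal R(K),\qquad \mathcal R(K)=-K^2+[K,S]-B. \tag{1}$$
Here $[K,S]=KS-SK$. The quantity of interest is
$$F_r(S,B)=\inf\{\|\mathcal R(K)\|_F^2:\ K^\top=-K,\ \operatorname{rank}K\le 2r\}. \tag{2}$$
Up to normalization, this is the covariance objective of Obzherin and Khrulkov (2026a).

It also governs distances between laws. The least squared $W_2$ error from a covariance-$I$ source is $\tfrac14h^4F_r\,(1+O(h))$. The same holds for the least Kullback–Leibler error from any Gaussian source (Lemma 4).

## 3 How Much Error Is Unavoidable?

Suppose that $S$ commutes with $\Sigma_\star$, or equivalently with $B$. In a common eigenbasis, write $S=\operatorname{diag}(s_i)$ and $B=\operatorname{diag}(b_i)$, and put
$$W_{ij}=b_i+b_j-(s_i-s_j)^2. \tag{3}$$
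A pair has large weight when both directions lack variance and their growth rates are close. A *matching* $M$ is a set of disjoint pairs of indices.

**Matching result.** For every dimension and rank budget,
$$F_r(S,B)=\sum_ib_i^2-\frac12\max_{|M|\le r}\sum_{\{i,j\}\in M}(W_{ij})_+^2. \tag{4}$$
An optimal correction rotates each matched plane at frequency $\sqrt{(W_{ij})_+/2}$ (Theorem 3). A weighted matching algorithm therefore finds the global minimum in polynomial time.

**Why parity is the whole obstruction.** A skew matrix of odd order is singular. Apply this to every odd principal submatrix of a skew contraction. The resulting constraints on its squared entries are exactly the odd-set inequalities of the matching polytope. That handles corrections whose frequencies are all equal. Complex interpolation extends the bound to unequal frequencies without loss.

## 4 What Can a Skew-Score Correction Do?

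Let $X=Y+\sigma Z$ have law $\rho_\sigma$, where the data $Y$ have finite variance and $Z$ is an independent standard Gaussian. The exact probability-flow velocity in the noise coordinate is
$$v(x)=\mathbb E[Z\mid X=x]=-\sigma\nabla\log\rho_\sigma(x).$$
The skew-score sampler uses $(I-A)v$ for a spatially constant skew matrix $A$. Let $\mathcal E(A)$ be the covariance error of its Euler step from $\sigma$ to $\sigma+h$.

Set $U=\mathbb E[v(X)v(X)^\top]$. Its eigenvalues $u_i$ lie in $(0,1]$. Call a pair *useful* if
$$u_i(1-u_i)+u_j(1-u_j)>(u_i-u_j)^2,$$
and define
$$m_r=\min_{|M|\le r}\Big\{\sum_{\{i,j\}\in M}\big[\tfrac12(u_i-u_j)^2-(u_i-u_j)^4\big]+\sum_{i\text{ unmatched}}u_i^2(1-u_i)^2\Big\}, \tag{5}$$
where $M$ ranges over matchings of useful pairs.

**Diffusion result.** For every data distribution and every step length,
$$\min_{\operatorname{rank}A\le2r}\|U^{1/2}\mathcal E(A)U^{1/2}\|_F^2=h^4m_r. \tag{6}$$
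If $\Lambda$ is the largest eigenvalue of the target covariance, every such step has error
$$W_2\ge\sqrt{\Lambda+h^2\sqrt{m_r}}-\sqrt\Lambda \tag{7}$$
(Theorem 5). In particular, a skew-score correction can raise Euler's local order only if every eigenvalue of $U$ below $1$ has even multiplicity.

**What a rank budget buys.** One plane removes at most $1/8$ from $m_0$, with equality when both eigenvalues are $1/2$. The best planes therefore need not be the leading principal directions of the velocity.

As an analytic illustration, take $u_i=i/(d+1)$ with $d$ even. Then $m_0\ge d/30$, whereas $m_{d/2}\le1/(4d)$. Full rank removes almost all of the error. Yet for $d=3072$, a budget of $r=16$ removes less than $2\%$ of $m_0$.

## 5 Why Commutativity Matters

Linear interpolation between independent Gaussians always gives commuting $S$ and $B$. Correlated endpoints need not. For independent standard Gaussians $Z,Z'$, the straight paths
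$$X_t=Z+t(SZ+B^{1/2}Z') \tag{8}$$
realize any symmetric $S$ and any $B\succ0$ at $t=0$.

**Hardness result.** On the paths (8), computing the least covariance, $W_2$ or Kullback–Leibler error is NP-hard, even to inverse-polynomial relative accuracy (Theorem 6).

In the commuting case, each matched plane can turn in either direction at the same cost. A small noncommuting perturbation couples these signs, and the best choice solves a maximum-cut problem. The difficulty lies in the distance to the reachable set. Membership in that set has a polynomial-time test, which follows from a known factorization theorem (Proposition 7).

## 6 Can Several Steps Do Better?

A sampler can change planes between steps and let their errors cancel. Consider $\rho_t=\mathcal N(0,L_t^2)$ with $L_t=\operatorname{diag}(l_i(t))$, and put $b_i(t)=\ddot l_i/l_i$. Call the path *balanced* if
$$0\le b_i(t)\le\sum_{j\ne i}b_j(t)\qquad\text{for all }i,t. \tag{9}$$
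Measure a sampler by its largest error over all grid times.

**Order result.** On an unbalanced path, the best error has order $N^{-1}$, whatever the rank. On a balanced path, one plane per step achieves $O(N^{-2})$. This order is optimal as soon as the matching value (4) is positive at some time (Theorem 8).

For Gaussian data with covariance eigenvalues $\lambda_i>0$, use a uniform grid of positive noise levels. Then $b_i$ is proportional to $\lambda_i/(\lambda_i+\sigma^2)^2$. If all multiplicities are even and $2r\ge d$, every step can be exact. In every other case with $r\ge1$, the best error has order $N^{-2}$ when (9) holds and $N^{-1}$ when it fails.

**Scope and earlier work.** The closest result is the isotropic pairing theorem of Obzherin and Khrulkov (2026a). It is exact in $W_2$ and allows norm caps. Formula (4) allows unequal growth and is exact for the covariance objective. Appendix E discusses this difference and credits the tools used.

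## 7 Conclusions

Optimal skew corrections remain pairwise under unequal growth, provided that growth and target commute. The pairs are selected by a maximum-weight matching. For diffusion models, the resulting covariance floor depends only on the second moment of the velocity. Without commutativity, the optimization is NP-hard. Along Gaussian diffusions with an unpaired eigenvalue, varying the planes gains at most one order.

# Supplementary Material

**Notation.** Sums over $e=\{i,j\}$ run over $i<j$. Matrix inner products are Frobenius products. For weights $c_e\ge0$, write $\nu_r(c)=\max_{|M|\le r}\sum_{e\in M}c_e$. Since $\operatorname{tr}(K^2[K,S])=0$, expanding (1) gives, for all symmetric $S$ and $B$,
$$\|\mathcal R(K)\|_F^2=\|K^2+B\|_F^2+\|[K,S]\|_F^2-2\operatorname{tr}(K[S,B]). \tag{10}$$

## A Skew Matrices, Matchings and Sharp Error

We use the theorem of Edmonds (1965). A vector $x\ge0$ on the edges of a graph is a convex combination of matchings if and only if
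$$\sum_{e\ni i}x_e\le1\ \text{ for each vertex }i,\qquad \sum_{e\subset V}x_e\le\frac{|V|-1}2\ \text{ for each odd vertex set }V.$$

**Lemma 1 (Skew contractions).** Let $T$ be a complex matrix with $T^\top=-T$, $\|T\|_{\rm op}\le1$ and $\operatorname{rank}T\le2r$. Then $\sum_ec_e|T_e|^2\le\nu_r(c)$ for all $c\ge0$.

*Proof.* Put $x_e=|T_e|^2$. Each row of $T$ has norm at most one, which gives the vertex inequalities. For odd $V$, the principal submatrix $T_V$ is a singular contraction. Hence $\|T_V\|_F^2\le|V|-1$, which is the odd-set inequality. Thus $x$ is the mean of a random matching $M$, and
$$\mathbb E|M|=\tfrac12\|T\|_F^2\le r.$$

Among random matchings with mean $x$, choose one that minimizes $\mathbb E|M|^2$. Suppose that two matchings in its support differ in size by at least two. Their symmetric difference contains an alternating path with one more edge from the larger matching. Exchanging the edges of this path, on equal amounts of probability mass, preserves $x$ and decreases $\mathbb E|M|^2$.

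All sizes in the support therefore differ by at most one. Since their mean is at most the integer $r$, each is at most $r$. Taking expectations proves the claim. ∎

**Lemma 2 (Unequal frequencies).** If $K$ is real and skew with rank at most $2r$, and $w_e\ge0$, then
$$\Big(\sum_ew_eK_e^2\Big)^2\le\nu_r(w^2)\cdot\tfrac12\operatorname{tr}K^4.$$

*Proof.* Write $K=\sum_k\omega_kJ_k$ with at most $r$ terms. Here $\omega_k>0$, and $J_k=p_kq_k^\top-q_kp_k^\top$ for an orthonormal family $\{p_k,q_k\}$. Define
$$K(z)=\sum_k\omega_k^{2z}J_k,\qquad \Phi(z)=\sum_{e:\,w_e>0}w_e^{2(1-z)}K(z)_e^2.$$
The function $\Phi$ is entire and is bounded on the strip $0\le\operatorname{Re}z\le1$.

On $\operatorname{Re}z=0$, the matrix $K(z)$ satisfies the hypotheses of Lemma 1. Hence $|\Phi(z)|\le\nu_r(w^2)$. On $\operatorname{Re}z=1$,
$$|\Phi(z)|\le\tfrac12\|K(z)\|_F^2=\sum_k\omega_k^4=\tfrac12\operatorname{tr}K^4.$$
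Hadamard's three-lines theorem bounds $|\Phi(1/2)|^2$ by the product of these two bounds. Finally, $\Phi(1/2)=\sum_ew_eK_e^2$. ∎

**Theorem 3 (Sharp anisotropic error).** If $S$ and $B$ are diagonal, then (4) holds. The infimum is attained by setting $K_{ij}=-K_{ji}=\sqrt{(W_{ij})_+/2}$ on a maximizing matching and zero elsewhere.

*Proof.* For diagonal $S$ and $B$,
$$\operatorname{tr}(K^2B)=-\sum_{i<j}(b_i+b_j)K_{ij}^2,\qquad \|[K,S]\|_F^2=2\sum_{i<j}(s_i-s_j)^2K_{ij}^2.$$
Equation (10) becomes
$$\|\mathcal R(K)\|_F^2=\sum_ib_i^2+\operatorname{tr}K^4-2\sum_eW_eK_e^2.$$
Put $\tau^2=\frac12\operatorname{tr}K^4$, with $\tau\ge0$, and $\nu=\nu_r(W_+^2)$. By Lemma 2, the last two terms total at least
$$2\tau^2-2\tau\sqrt\nu\ge-\nu/2.$$
For the stated matrix, each matched edge contributes $2K_e^4-2W_eK_e^2=-(W_e)_+^2/2$. The bound is therefore attained. ∎

The proof uses no special property of the weights (3). Adding an energy penalty $2\sum_e\pi_eK_e^2$ simply replaces $W_e$ by $W_e-\pi_e$.

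**Lemma 4 (Distances between laws).** Let $\mathcal D(K)$ be either
$$W_2^2\big(\mathcal L(\Gamma(K)^{1/2}Z),\mathcal L(\Sigma_\star^{1/2}Z)\big)\quad\text{or}\quad \mathrm{KL}\big(\mathcal N(0,\Gamma(K))\,\|\,\mathcal N(0,\Sigma_\star)\big).$$
If $\delta=|h|\|S\|_{\rm op}+h^2\|B\|_F$ is below an absolute constant, then
$$\inf_{\operatorname{rank}K\le2r}\mathcal D(K)=\tfrac14h^4F_r(S,B)\,(1+O(\delta)),$$
with an absolute implied constant.

*Proof.* We have $\|\Sigma_\star-I\|_{\rm op}=O(\delta)$. Let $T\succeq0$ solve $T\Sigma_\star T=\Gamma$, and let $1+\eta_i$ be the eigenvalues of $\Sigma_\star^{-1/2}\Gamma\Sigma_\star^{-1/2}$. The standard formulas (Gelbrich, 1990, for the first) are
$$W_2^2=\|(T-I)\Sigma_\star^{1/2}\|_F^2,\qquad \mathrm{KL}=\tfrac12\sum_i\big(\eta_i-\log(1+\eta_i)\big).$$

Suppose that $\|\Gamma-I\|_{\rm op}=O(\delta)$. Then $\|T-I\|_{\rm op}$ and all $\eta_i$ are $O(\delta)$. Use the identity $\Gamma-\Sigma_\star=(T-I)\Sigma_\star T+\Sigma_\star(T-I)$ in the first formula and Taylor expansion in the second. Both losses equal $\frac14\|\Gamma-\Sigma_\star\|_F^2(1+O(\delta))$.

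This applies at $K=0$, where all three losses are $O(\delta^2)$. Conversely, the formulas show that a value $O(\delta^2)$ of any of the three losses forces $\|\Gamma-I\|_{\rm op}=O(\delta)$. All three infima can thus be taken over this region. ∎

## B Skew-Score Corrections for Arbitrary Data

**Theorem 5 (Diffusion error floor).** Let $Y$ have finite second moment, and let $\sigma>0$ and $\sigma+h\ge0$. Then $0\prec U\preceq I$, and (6) and (7) hold. Moreover, $m_r=0$ if and only if $\operatorname{rank}(I-U)\le2r$ and every eigenvalue of $U$ below $1$ has even multiplicity.

*Proof.* Since $v(X)=\mathbb E[Z\mid X]$,
$$\mathbb Ev=0,\qquad \mathbb E[vX^\top]=\mathbb E[ZX^\top]=\sigma I,\qquad U\preceq I.$$
The middle identity forces $U\succ0$. The output $X+h(I-A)v(X)$ has the correct mean, and its covariance is
$$\operatorname{Cov}X+2h\sigma I+h^2(I-A)U(I+A).$$
The target covariance is $\operatorname{Cov}X+(2h\sigma+h^2)I$.

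The substitution $K=-U^{1/2}AU^{1/2}$ is a rank-preserving bijection of skew matrices. It gives
$$U^{1/2}\mathcal E(A)U^{1/2}=h^2\big[(U+K)(U-K)-U\big]=h^2\mathcal R(K),$$
with $S=U$ and $B=U-U^2$. These commute, so Theorem 3 applies. The useful pairs are those with $W_{ij}>0$.

For such a pair, put $\bar u=(u_i+u_j)/2$ and $g=u_i-u_j$. Then
$$b_i+b_j=2\bar u(1-\bar u)-\tfrac12g^2,\qquad b_i-b_j=g(1-2\bar u).$$
Its contribution to (4) is
$$b_i^2+b_j^2-\tfrac12W_{ij}^2=\tfrac12g^2\big[(1-2\bar u)^2+4\bar u(1-\bar u)-2g^2\big]=\tfrac12g^2-g^4.$$
This proves (6). Also $0<W_{ij}\le\frac12-\frac32g^2$, so the contribution is at least $g^2/6$. The criterion for $m_r=0$ follows.

For (7), take an optimal coupling $(X',Y')$ of the centred output and target. Put $D=X'-Y'$ and $w^2=\mathbb E|D|^2$. Then
$$\mathcal E(A)=\mathbb E[DD^\top+DY'^\top+Y'D^\top].$$
Cauchy–Schwarz, applied row by row, gives $\|\mathbb E[DY'^\top]\|_F\le w\sqrt\Lambda$. Since $U\preceq I$,
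$$h^2\sqrt{m_r}\le\|\mathcal E(A)\|_F\le w^2+2w\sqrt\Lambda.$$
Solving for $w$ proves (7). ∎

## C Noncommuting Steps

### C.1 The nearest reachable law

**Theorem 6 (Hardness).** Let $F(S,B)$ denote (2) without a rank constraint. Unless $\mathrm P=\mathrm{NP}$, no algorithm approximates $F(S,B)$ within a factor $1+\eta$, for rational symmetric $S$ and $B\succ0$, in time polynomial in the input length and $1/\eta$. The same holds for the least $W_2$ and Kullback–Leibler errors of an affine Euler step on (8), with $h$ part of the input.

*Proof.* We reduce from unweighted maximum cut, which is NP-hard (Garey, Johnson and Stockmeyer, 1976). Take a graph on $\{1,\dots,n\}$ with $m$ edges. Below, $O^*$ hides factors bounded by a fixed polynomial in $n$.

*The instance.* Work in dimension $2n$, with $2\times2$ blocks. Put
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad H=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad \omega_k=2k,\quad D=\bigoplus_k\omega_k^2I_2,\quad \widehat H=\bigoplus_kH.$$
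Set $B=D+\widehat H\succ0$ and $S=\varepsilon C$. The symmetric matrix $C$ has blocks $c_{kl}I_2$, with $c_{kl}=0$ unless $kl$ is an edge. On each edge, choose a rational $c_{kl}=O^*(1)$ so that
$$\gamma_{kl}=\frac{32c_{kl}^2\omega_k\omega_l}{(\omega_k^2-\omega_l^2)^2-4}$$
is within $1/(10n^2)$ of $1$. For $\xi\in\{\pm1\}^n$, let $K_\xi=\bigoplus_k\xi_k\omega_kJ$.

*Locating the minimizers.* For any skew $K$, the sorted eigenvalues of $-K^2$ are equal in consecutive pairs. Those of $D+2\widehat H$ form consecutive pairs $\omega_k^2\pm2$. The Frobenius distance between symmetric matrices is at least the Euclidean distance between their sorted spectra (Hoffman and Wielandt, 1953). Hence
$$\|K^2+D+2\widehat H\|_F^2\ge8n.$$
Put $\theta=\|K^2+D\|_F$. Expanding this inequality gives $\langle K^2+D,\widehat H\rangle\ge-\theta^2/4$, and therefore
$$\|K^2+B\|_F^2\ge2n+\theta^2/2. \tag{11}$$

The matrix $[C,B]$ has zero diagonal blocks. By (10), $\|\mathcal R(K_\xi)\|_F^2=2n+O^*(\varepsilon^2)$. Since $\operatorname{tr}\mathcal R(K)=\|K\|_F^2-\operatorname{tr}B$, a minimizer $K$ exists and has norm $O^*(1)$.

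Let $K^{\rm off}$ be its part outside the diagonal blocks. Distinct eigenvalues of $D$ differ by at least $12$, and $[K,D]=[K,K^2+D]$. Thus $\|K^{\rm off}\|_F=O^*(\theta)$. Equations (10) and (11) now give
$$\theta^2\le O^*(\varepsilon^2+\varepsilon\theta),\qquad\text{so}\qquad\theta=O^*(\varepsilon).$$
If $\kappa_kJ$ is the $k$th diagonal block of $K$, the corresponding block of $K^2+D$ shows that $\kappa_k^2=\omega_k^2+O^*(\varepsilon)$. Consequently
$$K=K_\xi+\varepsilon X$$
for some signs $\xi$ and some skew $X=O^*(1)$.

*The second-order cost.* For any such $\xi$ and $X$,
$$\mathcal R(K)=-\widehat H+\varepsilon\big([K_\xi,C]-K_\xi X-XK_\xi\big)+\varepsilon^2\big([X,C]-X^2\big).$$
The diagonal blocks of the linear term are multiples of $I_2$, hence orthogonal to $H$. It follows that
$$\|\mathcal R(K)\|_F^2=2n+\varepsilon^2\Big(\sum_k4\omega_k^2\|X_{kk}\|_F^2+\sum_{k<l}g_{kl}\Big)+O^*(\varepsilon^3).$$
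Here, writing $\alpha=\xi_k\omega_k$, $\beta=\xi_l\omega_l$, $c=c_{kl}$ and $V=X_{kl}$,
$$g_{kl}=2\|(\alpha-\beta)cJ-\alpha JV-\beta VJ\|_F^2-2\langle H,VV^\top+V^\top V\rangle.$$
The term $[X,C]$ contributes $c(V+V^\top)$ to block $k$ and its negative to block $l$, so it cancels against $\widehat H$.

Expand $V=xI_2+yH+x'J+y'JH$, and put $p=\alpha+\beta$ and $q=\alpha-\beta$. Using $HJ=-JH$ gives
$$g_{kl}=4\big[(px-qc)^2+q^2y^2-4xy+p^2x'^2+q^2y'^2\big].$$
Since $p^2q^2\ge144>4$, this quadratic is strictly convex. Its minimizer is
$$x=\frac{pq^3c}{p^2q^2-4},\qquad y=\frac{2x}{q^2},\qquad x'=y'=0,$$
which is $O^*(1)$. Its minimum is
$$-\frac{16c^2q^2}{p^2q^2-4}=-\frac{16c_{kl}^2(\omega_k^2+\omega_l^2)}{(\omega_k^2-\omega_l^2)^2-4}+\gamma_{kl}\xi_k\xi_l.$$

*Recovering the cut.* The blocks of $X$ vary independently. Thus, for a rational constant $C_0$ computed from the instance,
$$F(S,B)=2n+\varepsilon^2\Big(-C_0+\min_\xi\sum_{kl\text{ edge}}\gamma_{kl}\xi_k\xi_l\Big)+O^*(\varepsilon^3).$$
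The minimum over $\xi$ is within $1/20$ of $m-2\,\mathrm{maxcut}$. Choose $\varepsilon$ to be an inverse polynomial so small that the remainder is below $\varepsilon^2/10$. Knowing $F$ to within $\varepsilon^2/4$ then determines the maximum cut. Since $F=O^*(1)$, inverse-polynomial relative accuracy suffices.

For the other two losses, apply Lemma 4 with a sufficiently small inverse-polynomial $h$. ∎

### C.2 Exact reachability

The following theorem is due to Hanselka and Sinn (2019), and Gift and Woerdeman (2024) give a constructive proof. Let $Q(\lambda)$ be a real symmetric matrix polynomial that is positive semidefinite on $\mathbb R$ and has nonzero determinant. Then $Q=GG^\top$ for a real square matrix polynomial $G$ of half the degree if and only if $\det Q$ is a square in $\mathbb R[\lambda]$.

**Proposition 7 (Exactness test).** Put $Q(\lambda)=(\lambda I-S)^2+B$. Some skew $K$ has $\mathcal R(K)=0$ if and only if $Q(\lambda)\succeq0$ for all real $\lambda$ and $\det Q$ is a square. For rational data, this is decidable in polynomial time.

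*Proof.* The equation $\mathcal R(K)=0$ is equivalent to
$$Q(\lambda)=(\lambda I-S-K)(\lambda I-S-K)^\top,$$
which proves necessity. Conversely, the cited theorem gives a linear factor $G$ whose leading coefficient is orthogonal. Multiplying on the right by the transpose of that coefficient gives $G=\lambda I-T$. Comparing linear terms gives $T+T^\top=2S$, so $K=T-S$ works.

Square-free factorization tests the monic polynomial $\det Q$. Positivity need only be checked at one rational point in each interval determined by its real roots. Both tests take polynomial time. ∎

## D Error Along a Whole Trajectory

Let $d\ge2$, and let $L_t$ be smooth, diagonal and positive on $[0,1]$. Put $S_t=\dot L_tL_t^{-1}$, $B_t=\ddot L_tL_t^{-1}$, $h=1/N$ and $t_j=jh$. Starting from $\mathcal N(0,L_0^2)$, step $j$ uses the field $L_{t_j}(S_{t_j}+K_j)L_{t_j}^{-1}x$. Any choice of skew matrices $K_j$ extends smoothly to a marginal-preserving field.

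Write the numerical covariance as $L_{t_j}(I+\Delta_j)L_{t_j}$, and define
$$e_N(r)=\inf_{\operatorname{rank}K_j\le2r}\ \max_{j\le N}\|\Delta_j\|_F.$$
When either is small, $\|\Delta_j\|_F$ and the $W_2$ error at $t_j$ are comparable, with constants depending on the path. The orders below therefore also hold in $W_2$.

**Theorem 8 (Best trajectory order).** For every $r\ge1$:

1. $\liminf_NN^2e_N(r)\ge\frac12\max_t\sqrt{F_r(S_t,B_t)}$.
2. If (9) holds, then $e_N(r)=O(N^{-2})$.
3. If (9) fails, then $e_N(r)=\Theta(N^{-1})$.

*Proof.* Constants may depend on the path. Put $\kappa_j=\|K_j\|_F$ and $e=\max_j\|\Delta_j\|_F$. Let $\mathcal R_j$ be (1) with data $(S_{t_j},B_{t_j})$. The covariance recursion is $I+\Delta_{j+1}=G_j(I+\Delta_j)G_j^\top$, where
$$G_j=\big(I+hS_{t_j}+\tfrac12h^2B_{t_j}+O(h^3)\big)^{-1}(I+hS_{t_j}+hK_j).$$
Expanding gives, with no bound assumed on $K_j$,
$$\Delta_{j+1}-\Delta_j=h^2\mathcal R_j(K_j)+h[K_j,\Delta_j]+O\big(h^2(1+\kappa_j^2)(h+\|\Delta_j\|_F)\big). \tag{12}$$
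If $h$ and $e$ are small, taking traces yields
$$\tfrac12h^2\kappa_j^2\le\operatorname{tr}\Delta_{j+1}-\operatorname{tr}\Delta_j+O(h^2). \tag{13}$$

*Part 1.* It suffices to consider samplers with $e=O(h^2)$. By (13), their matrices $K_j$ are uniformly bounded. Equation (12) then gives
$$2e\ge h^2\sqrt{F_r(S_{t_j},B_{t_j})}-O(h^3)$$
for every $j<N$. The function $F_r(S_t,B_t)$ is continuous by (4), and the claim follows.

*Part 2.* Under (9), there are weights $x_{ik}=x_{ki}\ge0$ with $\sum_{k\ne i}x_{ik}=b_i$. Indeed, unless $b=0$, the vector $2b/\sum_ib_i$ lies in the polytope $\{y\in[0,1]^d:\sum_iy_i=2\}$. Its vertices are the indicators of pairs.

Divide the grid into blocks of $n=d(d-1)$ steps, and choose such weights at the start of each block. Give each pair $\{i,k\}$ two steps, rotating its plane at the frequencies $\pm\sqrt{nx_{ik}/2}$. These matrices are bounded and have rank at most two. Over a block,
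$$\sum_jK_j=0,\qquad-\sum_jK_j^2=nB,$$
where $B$ is evaluated at the start of the block. Thus $\sum_j\mathcal R_j(K_j)=O(h)$.

By (12), a block starting with error $\eta$ has errors $O(\eta+h^2)$ throughout, and ends with error at most $(1+Ch)\eta+Ch^3$. Iterating over the blocks gives $e=O(h^2)$.

*Part 3.* Taking $K_j=0$ gives $e=O(h)$. For the lower bound, use whichever of the functionals
$$\ell(T)=T_{ii},\qquad \ell(T)=\sum_{k\ne i}T_{kk}-T_{ii}$$
detects the failure of (9). Then $\ell(B_t)\le-c<0$ on a time interval. For every skew $K$, both functionals satisfy $\ell(-K^2)\ge0$ and $\ell([K,S_t])=0$.

We may assume $e\le h$. Summing (13) gives $\sum_jh^2\kappa_j^2=O(h)$, and hence $\sum_jh\kappa_j=O(1)$. Apply $\ell$ to (12) and sum over the nodes in that interval. This gives $Ce\ge c'h-O(h^2)$ for some $c'>0$, as required. ∎

## E Attribution and Scope

**The problem is inherited.** The affine model, the residual (1), the covariance objective and the skew-score sampler are taken from Obzherin and Khrulkov (2026a). The isotropic parity obstruction also appears in their earlier paper (2026b). Claustre et al. (2026) and Levy and Elad (2026) study finite-step Gaussian sampling with dynamics that decouple across eigendirections. Here the coupling between directions is the variable being optimized.

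**The tools are classical.** The connection between skew matrices and matchings goes back to Tutte (1947). Lemma 1 follows quickly from Edmonds' theorem. Bounds of a similar kind occur for squared expectations of Pauli observables (Xu, Schwonnek and Winter, 2024), and no priority is claimed for that lemma. Lemma 2 uses interpolation with changing weights in the manner of Stein (1956). Proposition 7 translates a known factorization theorem. The new results are Theorems 3, 5, 6 and 8.

**Whitening is essential for exact pairing.** In the Euclidean metric of an anisotropic source, a matching need not minimize $W_2$. Take source standard deviations $l=(1,\varepsilon,\varepsilon^2,\varepsilon^3)$, target covariance $I$, and $I+hS=0$. An unmatched direction costs $1$, and a matched pair costs at least $(l_i-l_j)^2/(l_i^2+l_j^2)$. The best matching therefore has $W_2^2\to2$ as $\varepsilon\to0$. The tridiagonal choice $hK_{i,i+1}=1/l_i$ has output singular values tending to $(1,1,1,0)$, so its cost tends to $1$.

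**What is not claimed.** Formula (4) does not cover operator-norm caps. We do not know whether a matching minimizes the Kullback–Leibler error exactly at large step lengths. Theorem 5 assumes the exact score, and its $W_2$ bound is not claimed to be sharp. Theorem 8 concerns all grid times and does not exclude cancellation at the final time alone.
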